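# The Critic Speed Limit of Decentralized Softmax Actor Critic on Zero-Sum Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to an absolute constant, how fast the critic may be updated when two softmax actors play a discounted zero-sum stochastic game with own-action feedback. The setting is tabular, with synchronous updates. Let $\eta$ be the actor step, $\tau$ the entropy weight, $\alpha$ the critic step and $\gamma$ the discount factor. The decisive ratio is $\alpha/(\eta\tau)$, rather than $\alpha/\eta$. If it is fixed below $(1+\gamma)/(2\gamma)$, the averaged policies reach the minimax equilibrium of every game, up to an error that vanishes with $\eta$ and $\tau$. If it exceeds $C/\gamma$ and $\tau$ is small, the algorithm fails from uniform initial policies in one fixed game, and no averaging of its late iterates helps. We also treat varying step sizes. Without entropy, and with nonincreasing actor steps, every critic schedule with $k\alpha_k\to\infty$ fails in some finite game. Classical two-timescale separation, in either direction, is therefore not sufficient.

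## 1. Introduction

Two facts motivate self-play with actor critic. In a Markov decision process, a softmax natural policy gradient actor finds an optimal policy (Agarwal et al., 2021), even if the critic takes one Bellman step per actor step (Fu et al., 2021). In a zero-sum matrix game, two such actors may cycle, but their averaged strategies approach equilibrium (Freund & Schapire, 1999). One would like to combine these facts in zero-sum stochastic games (Shapley, 1953).

Guo et al. (2021) propose this combination, with a decentralized algorithm whose critics take one full Bellman step per iteration. Their Assumption 4.2 requires the backup at a joint action to be a function of one player's action alone, so their theorem does not cover games with strategic interaction. Guarantees for general games typically slow the critic down. It has remained unclear how much slowing is necessary, and whether averaged play needs any.

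We answer this question for softmax actors. Such an actor responds to a weighted average of its past feedback. We call the weight of the newest term its *forgetting rate* $\beta_k$. This rate is $\eta\tau$ with constant steps and an entropy bonus, and about $1/k$ with no bonus. The critic step can safely be a bounded multiple of $\beta_k$, and no more.

**Contribution.** All results concern tabular, synchronous updates.

1. For every $\gamma\in(0,1)$ we give a game with one nonterminal state and $4\times3$ actions that defeats every schedule with $\alpha_k\ge(C_0/\gamma)\beta_k$, where $C_0$ is an absolute constant. The failure holds at low temperature, from an open set of initial policies, and under small errors in the feedback. Every mixture of the iterates is exploitable (Theorem 4.2).
2. If $\alpha_k=c\beta_k$ with $c<(1+\gamma)/(2\gamma)$, the averaged policies approach equilibrium in every game, with a bound independent of the number of states (Theorem 4.1). The critical ratio is thus of order $1/\gamma$.
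3. For constant steps and small entropy weight, the failure occurs from uniform policies in a single game (Theorem 4.3). Without entropy, with nonincreasing actor steps and $\gamma\ge3/4$, each power-law critic schedule with divergent sum either fails in some game or needs exponentially many iterations in $1/(1-\gamma)$ (Corollary 4.4).

We do not compute $C_0$ or the exact critical ratio, and we do not treat projected gradient actors.

**Related work.** Slow value updates are used by Leslie et al. (2020), Sayin et al. (2021), Wei et al. (2021), Cai et al. (2023) and Donmez et al. (2026), all of whom give sufficient conditions. Cen et al. (2023) take $\alpha=\eta\tau$ with optimistic actors. Their rate is faster than ours and holds for the last iterate. Bai et al. (2020) and Zhang et al. (2022) give the actor and the critic the same weights in finite-horizon games. These choices correspond to $c=1$, and the proof of Theorem 4.1 builds on the weighted-regret argument of the latter two works. Our main contribution is the converse.

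On the negative side, van der Wal (1978) shows that simultaneous policy iteration can cycle. Daskalakis et al. (2020) show that a standard variational condition fails in one-state games, although extragradient converges in their experiments. Neither result identifies an admissible critic speed.

Our construction uses two ideas from games that are not zero-sum. Expanding best-response cycles go back to Shapley (1964) and were related to replicator dynamics by Gaunersdorfer & Hofbauer (1995). Viossat (2007) adds to such a cycle an equilibrium action that the dynamics eliminate. We show that a fast critic produces both effects inside a zero-sum game.

**Notations.** We write $\|\cdot\|$ for the supremum norm. A policy in place of an action denotes expectation over that action. A *mixture* of policies is a convex combination of them. In the proofs, $O(\cdot)$ hides absolute constants only.

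## 2. Background

A game has a finite state set, finite action sets of sizes at most $A^1$ and $A^2$ at each state, a transition kernel $\mathcal P$, rewards $|r(s,i,j)|\le r_{\max}$, and a discount factor $\gamma\in(0,1)$. Player 1 maximizes and player 2 minimizes the expected discounted sum $V^{\pi^1,\pi^2}$. Put $R=r_{\max}/(1-\gamma)$.

### 2.1. Bellman Operators

For a function $V$ on states, define
$$Q_V(s,i,j)=r(s,i,j)+\gamma\sum_{s'}\mathcal P(s'\mid s,i,j)V(s'),\qquad [\mathbb T^{\pi^1,\pi^2}V](s)=Q_V(s,\pi^1,\pi^2).$$

### 2.2. Minimax Equilibrium

Let $V^*$ be the minimax value and $Q^*=Q_{V^*}$. Then $V^*(s)$ is the value of the matrix game $Q^*(s,\cdot,\cdot)$ (Shapley, 1953). We measure a pair of policies by
$$\mathrm{Gap}(\pi^1,\pi^2)=\max_s\Big[\max_{\tilde\pi^1}V^{\tilde\pi^1,\pi^2}(s)-\min_{\tilde\pi^2}V^{\pi^1,\tilde\pi^2}(s)\Big].$$
Suppose that $\max_iQ^*(s,i,\pi^2)\le V^*(s)+u$ and $\min_jQ^*(s,\pi^1,j)\ge V^*(s)-u$ at all states. Summing these inequalities along trajectories gives
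$$\mathrm{Gap}(\pi^1,\pi^2)\le 2u/(1-\gamma).\tag{2.1}$$

## 3. Algorithm

The parameters are actor steps $\eta_k\in(0,1]$, entropy weights $\tau_k\in[0,1/2]$, critic steps $\alpha_k\in(0,1]$ and an error level $\xi\ge0$.

**Algorithm 1** (Decentralized softmax actor critic). Start from logits $\theta_0^1,\theta_0^2$ and a critic $V_0$. For $k=0,1,\dots$, do the following at every state.

1. Player $p$ uses $\pi_k^p(\cdot\mid s)\propto\exp\theta_k^p(s,\cdot)$.
2. The players obtain own-action backups satisfying
$$\|q_k^1(s,\cdot)-Q_{V_k}(s,\cdot,\pi_k^2)\|\le\xi,\qquad \|q_k^2(s,\cdot)+Q_{V_k}(s,\pi_k^1,\cdot)\|\le\xi.$$
3. Actor update: $\theta_{k+1}^p=(1-\eta_k\tau_k)\theta_k^p+\eta_kq_k^p$.
4. Critic update: $V_{k+1}=(1-\alpha_k)V_k+\alpha_kz_k$, where $z_k=\mathbb T^{\pi_k^1,\pi_k^2}V_k$.

When $\xi=0$ we have $z_k=\langle\pi_k^1,q_k^1\rangle=-\langle\pi_k^2,q_k^2\rangle$, so each player can maintain the critic alone. If each private backup has error at most $\xi'$, induction shows that each private critic stays within $\xi'/(1-\gamma)$ of $V_k$. This case is covered by $\xi=\xi'/(1-\gamma)$.

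The tabular, exact-expectation version of the algorithm of Guo et al. (2021), with their choice $T=m=1$ and zero initial critics, corresponds to $\alpha_k=1$ and $\tau_k=0$. It bootstraps with $\pi_{k+1}^p$ in place of $\pi_k^p$, which adds an error proportional to the actor step.

### 3.1. The Forgetting Rate

Fix a number $n_0\ge1$ and define
$$n_{k+1}=(1-\eta_k\tau_k)n_k+\eta_k,\qquad \beta_k=\eta_k/n_{k+1},\qquad m_k^p=\theta_k^p/n_k .$$
The number $n_0$ is the weight assigned to the initial logits. We call $m_k^p$ the *scores* and $1/n_k$ the *temperature*. Direct substitution gives
$$m_{k+1}^p=(1-\beta_k)m_k^p+\beta_kq_k^p,\qquad \frac1{n_{k+1}}=\frac{1-\beta_k}{n_k}+\beta_k\tau_k.\tag{3.1}$$
For constant steps, $n_0=1/\tau$ gives $\beta_k=\eta\tau$, whereas $\tau=0$ gives $\beta_k=1/(k+1+n_0/\eta)$. The *averaged policies* are
$$\bar\pi_{k+1}^p=(1-\beta_k)\bar\pi_k^p+\beta_k\pi_k^p,$$
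with $\bar\pi_0^p$ arbitrary.

## 4. Theoretical Results

We begin with the range of ratios that works in every game.

**Theorem 4.1.** Let $\alpha_k=c\beta_k$ with $0<c<(1+\gamma)/(2\gamma)$. Suppose that $\eta_k\le\eta$ and $\tau_k\le\tau$, and that $\xi$, $\|V_0\|$, $\|m_0^1\|$ and $\|m_0^2\|$ are at most $R$. Put
$$\mu=1-\gamma\max\{1,2c-1\},\qquad \nu=\mu\min\{1,c\}/4,$$
$$\varepsilon=\tau\log(A^1A^2)+4\eta R^2+2\xi,\qquad B=4R+\log(A^1A^2).$$
Then, in every game and for every $K$,
$$\mathrm{Gap}(\bar\pi_K^1,\bar\pi_K^2)\le\frac{4}{(1-\gamma)\mu}\Big[\varepsilon+2B\exp\Big(-\nu\sum_{k<K}\beta_k\Big)\Big].$$

For example, take $c=1$, $\xi=0$, $\eta=K^{-1/2}$, $\tau=4K^{-1/2}\log K/(1-\gamma)$ and $n_0=1/\tau$. The gap is then of order $K^{-1/2}\log K$.

### 4.1. Main Theorem

The game $\mathcal G$ has one state $s$ and a terminal state with zero reward. Let $g_0\le1/4$ be a small absolute constant, and put $g=g_0\gamma$ and $w=g/16$. The rewards at $s$ are
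$$r=\begin{pmatrix}-3&0&3\\ 2&-3&0\\ 0&3&-2\\ w&w&w\end{pmatrix}.$$
After the pairs $(2,3)$ and $(4,3)$, the game returns to $s$ with probability $g_0$. Otherwise it ends. If the critic equals $v$ at $s$ and $0$ at the terminal state, the backup is
$$Q_v(i,j)=r(i,j)+gv\cdot\mathbf 1\{(i,j)\in\{(2,3),(4,3)\}\}.\tag{4.1}$$
Define the scores
$$m_*^1=-\tfrac1{60}(0,15,21,19),\qquad m_*^2=-\tfrac1{60}(0,51,18).$$

**Theorem 4.2.** There are absolute constants $\varepsilon_0,g_0,C_0>0$ such that the following holds for every $\gamma\in(0,1)$. Run Algorithm 1 on $\mathcal G$ with $\|m_0^p-m_*^p\|\le\varepsilon_0$ for both players, $|V_0(s)|\le5$, and $V_0=0$ at the terminal state. Suppose that, for all $k$,
$$n_0\ge C_0/\gamma^3,\qquad \tau_k\le\gamma^3/C_0,\qquad \xi\le\gamma/C_0,\qquad \alpha_k\ge(C_0/\gamma)\,\beta_k .$$
Then $\pi_k^1(4\mid s)\le\exp(-\gamma n_k/C_0)$ for all $k$. Moreover, every mixture $\pi^1$ of the iterates $\{\pi_k^1\}$ satisfies
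$$V^*(s)-\min_{\pi^2}V^{\pi^1,\pi^2}(s)\ge\gamma/C_0 .$$

The actor steps may be arbitrarily small, and the schedules need no regularity. The next result removes the special initialization when the steps are constant.

**Theorem 4.3.** There is an absolute constant $C_1$ with the following property. For each $\gamma\in(0,1)$ there are a finite game and numbers $\tau_*,\Delta>0$, depending only on $\gamma$, as follows. Run Algorithm 1 with $\theta_0^p=0$, $V_0=0$, $\xi=0$ and any constant parameters satisfying
$$\tau\le\tau_*,\qquad \alpha\ge C_1\eta\tau/\gamma .$$
Then there is $k_0$ such that $\mathrm{Gap}(\pi^1,\pi^2)\ge\Delta$ for every mixture $\pi^1$ of $\{\pi_k^1\}_{k\ge k_0}$ and every $\pi^2$.

When $\tau=0$, this one game defeats every constant critic step, however small. Decreasing critic steps lead to a dichotomy.

**Corollary 4.4.** Let $\tau_k=0$, $\xi=0$, $\theta_0^p=0$ and $V_0=0$, and let $\eta_k$ be nonincreasing.

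(a) Suppose that $(k+1)\alpha_k\ge C_0/\gamma$ for all large $k$. Then there is a finite game, depending on the schedule, in which every mixture of the iterates has gap at least $\gamma/C_0$.

(b) Suppose that $(k+1)\alpha_k\le C_0/\gamma$ for all $k$, and that $\gamma\ge3/4$. Then there is a three-state game in which every mixture of the iterates with $k\le\exp\big(\frac{\gamma}{4C_0(1-\gamma)}-1\big)$ has gap at least $1$.

Each schedule $\alpha_k=\min\{1,c(k+1)^{-b}\}$ with $c>0$ and $b\in[0,1]$ meets the step-size condition of (a) or (b). Part (a) includes $\eta_k=(k+1)^{-0.6}$ and $\alpha_k=(k+1)^{-0.9}$, for which $\alpha_k/\eta_k\to0$. Part (b) is the familiar slowness of $1/k$ steps (Szepesvári, 1997).

## 5. Proof Sketch

This section derives Theorems 4.1 and 4.2 in full from three lemmas, which are proved in §A. Theorem 4.3 and Corollary 4.4 are proved in §B.

### 5.1. Proof of Theorem 4.1

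We compare the critic with one that runs at the actors' forgetting rate. Let $U_0=V_0$, $E_0=0$ and
$$U_{k+1}=(1-\beta_k)U_k+\beta_kz_k,\qquad E_{k+1}=(1-\beta_k)E_k+\beta_k\|V_k-V^*\|.$$
Put $\omega_k=\prod_{l<k}(1-\beta_l)$ and $G_k=\gamma E_k+\varepsilon+B\omega_k$.

**Lemma 5.1.** At every state,
$$U_k-G_k\le\min_jQ^*(\bar\pi_k^1,j)\le V^*\le\max_iQ^*(i,\bar\pi_k^2)\le U_k+G_k .$$

Define $Z_0=V_0$ and $Z_{k+1}=(1-c\beta_k)Z_k+c\beta_kU_k$. Then
$$V_k=cU_k+(1-c)Z_k.\tag{5.1}$$
Indeed, if (5.1) holds at step $k$, its right side changes by $c\beta_k[z_k-U_k+(1-c)(U_k-Z_k)]=c\beta_k(z_k-V_k)$.

Let $\zeta_k=\prod_{l<k}(1-\nu\beta_l)\ge\omega_k$, and put $a=\varepsilon/\mu$ and $b=2B/\mu$. We prove $G_k\le a+b\zeta_k$ by induction. It holds for $k=0$. Suppose it holds up to $k$. Lemma 5.1 then gives $\|U_l-V^*\|\le a+b\zeta_l$ for $l\le k$. The recursion for $Z$, together with
$$\frac{1-c\beta_l}{1-\nu/c}+c\beta_l=\frac{1-\nu\beta_l}{1-\nu/c},$$
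gives $\|Z_l-V^*\|\le a+b\zeta_l/(1-\nu/c)$.

Since $\gamma(c+|1-c|)=1-\mu$, identity (5.1) yields
$$\gamma\|V_l-V^*\|\le(1-\mu)\Big(a+\frac{b\zeta_l}{1-\nu/c}\Big)\qquad(l\le k).$$
The same calculation for the recursion of $E$ gives
$$\gamma E_{k+1}\le(1-\mu)\Big(a+\frac{b\zeta_{k+1}}{(1-\nu/c)(1-\nu)}\Big)\le(1-\mu)a+(1-\mu/2)b\zeta_{k+1}.$$
Here we used $(1-\nu/c)(1-\nu)\ge1-\mu/2$ and $1-\mu\le(1-\mu/2)^2$. Adding $\varepsilon+B\omega_{k+1}$ completes the induction.

The theorem follows from Lemma 5.1 and (2.1) with $u=2G_K$. ∎

### 5.2. Proof of Theorem 4.2

The players will cycle through the first three rows and columns. Player 1's backup involves the entry $(2,3)$ while column 3 is played, and payoffs in that period are negative on average. Player 2's backup involves it while row 2 is played, and payoffs in that period are positive on average. A fast critic therefore makes the same entry look unfavorable to both players. This expands the cycle, and it also hides row 4.

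**A new clock.** Let $t_0=1$, $t_{k+1}=t_k/(1-\beta_k)$, $h_k=t_{k+1}-t_k=\beta_kt_{k+1}$ and $\Theta_k^p=t_km_k^p$. By (3.1),
$$\Theta_{k+1}^p=\Theta_k^p+h_kq_k^p,\qquad \pi_k^p\propto\exp(n_k\Theta_k^p/t_k).\tag{5.2}$$
The *deficits* of row $i$ and column $j$ are $a_i=\max\Theta^1-\Theta^1(i)$ and $b_j=\max\Theta^2-\Theta^2(j)$. An action with zero deficit is a *leader*. When the leaders are $(1,1)$, we write $d=(a_2,a_3,a_4,b_2,b_3)$.

**The ideal flow.** In the ideal flow, both players use their leaders $(i,j)$ and the critic equals $z=r(i,j)$:
$$\dot\Theta^1=Q_z(\cdot,j),\qquad \dot\Theta^2=-Q_z(i,\cdot).$$
A leader is replaced when another action overtakes it. We use paths that pass through the six *phases*
$$(1,1)\to(2,1)\to(2,2)\to(3,2)\to(3,3)\to(1,3)\to(1,1).\tag{5.3}$$
All six pairs end the game.

A *lap* starts inside phase 1 and ends at the midpoint of the next phase 1. Cutting it at the midpoints of phases $2,\dots,6$ gives six *segments*, each containing one change of leader. The four actions that never lead in a segment are *idle* in it.

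**Lemma 5.2.** There are absolute constants $g_1\le1/4$, $\vartheta$ and $\varepsilon_0$, all positive, with the following property. For each $g\in(0,g_1]$ there are a linear functional $\sigma$ and a seminorm $\|\cdot\|_\perp$ on $\mathbb R^5$, with $|\sigma(d)|+\|d\|_\perp=O(\|d\|)$, such that the cone
$$\mathcal K=\{d:\ \sigma(d)>0,\ \|d\|_\perp\le\vartheta\sigma(d)\}$$
satisfies:

(i) If $\|\Theta^p-m_*^p\|\le\varepsilon_0$ for both players, then the leaders are $(1,1)$, $d\in\mathcal K$ and $\sigma(d)\ge1/20$.

(ii) From $d\in\mathcal K$, the ideal flow completes a lap within time $8.5\sigma(d)$. Idle actions have deficits at least $1.5\sigma(d)$ throughout each segment. So do all five nonleaders at the end of the lap.

(iii) The final deficit vector $\Phi d$ satisfies $\sigma(\Phi d)\ge(1+g/8)\sigma(d)$ and $\|\Phi d\|_\perp\le\|d\|_\perp$.

The expansion per lap is only of order $g$, so the algorithm must follow the ideal flow to that relative accuracy.

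**Lemma 5.3.** Let $g\le g_1$, and let $\delta>0$ be below a small absolute constant. Initialize the critic as in Theorem 4.2, and suppose that, for all $l$,
$$n_l\ge\delta^{-2}g^{-3},\qquad \xi\le\delta g,\qquad \alpha_l\ge\beta_l/(\delta^2g).\tag{5.4}$$
Suppose that at step $k$, with $\sigma=\sigma(d_k)$,
$$\text{the leaders are }(1,1),\qquad d_k\in\mathcal K,\qquad t_k\le144\sigma/g.\tag{5.5}$$
Start the ideal flow from $\Theta_k$ at time $t_k$. Let $k'$ be the first step whose clock reaches the end of its lap, or $\infty$ if there is none. Then $\pi_l^1(4\mid s)\le\exp(-gn_l/160)$ for $k\le l<k'$. If $k'<\infty$, the leaders at step $k'$ are $(1,1)$, and
$$t_{k'}\le t_k+9\sigma,\qquad \|d_{k'}-\Phi d_k\|=O(\delta g\sigma).$$

We now prove the theorem. Take $\varepsilon_0$ from Lemma 5.2, and let $g_0$ be any fixed number in $(0,g_1]$. (In §B.2 we also require $g_0$ to be small relative to $\varepsilon_0$.) Choose a small absolute $\delta$, and then
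$$C_0\ge\max\{\delta^{-2}g_0^{-3},\ 160/g_0,\ 1/\varepsilon_0\}.$$
By (3.1), $n_l\ge C_0/\gamma^3$ for all $l$. Hence (5.4) holds. Lemma 5.2(i) gives (5.5) at $k=0$.

Suppose that (5.5) holds at $k$ and that $k'<\infty$. Put $\sigma'=\sigma(d_{k'})$. For small enough $\delta$, Lemmas 5.2(iii) and 5.3 give
$$\begin{aligned}
\sigma'&\ge(1+g/8)\sigma-O(\delta g\sigma)\ge(1+g/16)\sigma,\\
\|d_{k'}\|_\perp&\le\vartheta\sigma+O(\delta g\sigma)\le\vartheta(1+g/16)\sigma\le\vartheta\sigma',\\
t_{k'}&\le144\sigma/g+9\sigma=(144/g)(1+g/16)\sigma\le144\sigma'/g.
\end{aligned}$$
Thus (5.5) holds at $k'$. By induction, for every $l$,
$$\pi_l^1(4\mid s)\le\exp(-\gamma n_l/C_0)\le1/e .$$

Row 4 guarantees at least $w$, so $V^*(s)\ge w$. Against $\pi^2=(3,2,3)/8$, each of the first three rows has expected reward zero. Any mixture $\pi^1$ of the iterates therefore satisfies
$$V^{\pi^1,\pi^2}(s)\le\frac{w\,\pi^1(4\mid s)}{1-g}\le\frac{4w}{3e}<\frac w2 .$$
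Its loss is at least $w/2=g/32\ge\gamma/C_0$. ∎

## A. Proofs of the Lemmas

### A.1. Proof of Lemma 5.1

Fix a state. By induction, $\|V_k\|\le R$ and $\|q_k^p\|\le2R$.

Let $F(\theta)$ be the logarithm of the average of $e^{\theta(i)}$ over player 1's actions. This function is convex and $F(0)=0$. Put $\lambda=\eta_k\tau_k\le1/2$. Convexity and Hoeffding's lemma give
$$\begin{aligned}
F(\theta_{k+1}^1)&\le(1-\lambda)F\Big(\theta_k^1+\frac{\eta_kq_k^1}{1-\lambda}\Big)\\
&\le(1-\lambda)F(\theta_k^1)+\eta_k\langle\pi_k^1,q_k^1\rangle+4\eta_k^2R^2 .
\end{aligned}$$
Hence $\varphi_k=F(\theta_k^1)/n_k$ satisfies
$$\varphi_{k+1}\le(1-\beta_k)\varphi_k+\beta_k(z_k+\xi+4\eta R^2).$$
It follows that $\varphi_k\le U_k+2R\omega_k+\xi+4\eta R^2$. By (3.1) we have $1/n_k\le\tau+\omega_k$, so
$$\max_im_k^1(i)\le\varphi_k+(\tau+\omega_k)\log A^1 .$$

Also $q_k^1(i)\ge Q^*(i,\pi_k^2)-\gamma\|V_k-V^*\|-\xi$. Averaging this inequality as in (3.1) gives
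$$Q^*(i,\bar\pi_k^2)\le m_k^1(i)+\gamma E_k+\xi+2R\omega_k .$$
Together these bounds prove the last inequality of the lemma. The first follows by exchanging the players and negating the payoffs. The middle two hold because $V^*$ is the value of $Q^*$. ∎

### A.2. Proof of Lemma 5.2

Put $f=1-g$. By (4.1), the deficits move with the following velocities.

| Phase | Leaders | $\dot a_1$ | $\dot a_2$ | $\dot a_3$ | $\dot a_4$ | $\dot b_1$ | $\dot b_2$ | $\dot b_3$ |
|---|---|---|---|---|---|---|---|---|
| 1 | (1,1) | $0$ | $-5$ | $-3$ | $-3-w$ | $0$ | $3$ | $6$ |
| 2 | (2,1) | $5$ | $0$ | $2$ | $2-w$ | $0$ | $-5$ | $-2f$ |
| 3 | (2,2) | $-3$ | $0$ | $-6$ | $-3-w$ | $5$ | $0$ | $3f$ |
| 4 | (3,2) | $3$ | $6$ | $0$ | $3-w$ | $-3$ | $0$ | $-5$ |
| 5 | (3,3) | $-5$ | $-2f$ | $0$ | $-2f-w$ | $2$ | $5$ | $0$ |
| 6 | (1,3) | $0$ | $3f$ | $5$ | $3f-w$ | $-6$ | $-3$ | $0$ |

**A periodic path at $g=0$.** The table gives the following closed path.

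| Phase | Duration | $(a_1,a_2,a_3,a_4;\,b_1,b_2,b_3)$ at its start |
|---|---|---|
| 1 | 1 | $(0,5,5,14/3;\ 0,7,0)$ |
| 2 | 2 | $(0,0,2,5/3;\ 0,10,6)$ |
| 3 | 1 | $(10,0,6,17/3;\ 0,0,2)$ |
| 4 | 1 | $(7,0,0,8/3;\ 5,0,5)$ |
| 5 | 2 | $(10,6,0,17/3;\ 2,0,0)$ |
| 6 | 1 | $(0,2,0,5/3;\ 6,10,0)$ |

At the midpoint of phase 1, the deficit vector is $d^\circ=(15,21,19,51,18)/6$. The lap lasts $8$ time units. All idle deficits, and all entries of $d^\circ$, are at least $5/3$. Each change of leader occurs at speed $5$ or $6$.

Consequently, for $d$ near $d^\circ$ and small $g$, the flow still follows (5.3). Its lap lasts at most $8.5$, and those deficits remain at least $1.5$. The map $\Phi$ is linear on this neighborhood and continuous in $g$. We extend it linearly to $\mathbb R^5$.

**The phase durations.** Let $T_1,T_2,\dots$ be the successive durations. We measure $T_1$ from the time when $b_3=0$, extending the path backwards if necessary. The deficit $b_3$ vanishes at the start of phase 1 and at the end of phase 4. The same holds for $a_1$ over phases 2 to 5, and for $b_1$ over phases 3 to 6. Thus
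$$\begin{aligned}
5T_4&=6T_1-2fT_2+3fT_3,\\
5T_5&=5T_2-3T_3+3T_4,\\
6T_6&=5T_3-3T_4+2T_5 .
\end{aligned}$$
Write this as $(T_4,T_5,T_6)^\top=M(T_1,T_2,T_3)^\top$. Apart from $a_4$, the velocity table is invariant under a shift by three phases combined with $a_1\leftrightarrow b_2$, $a_2\leftrightarrow b_3$ and $a_3\leftrightarrow b_1$. A full lap therefore acts on the durations by $M^2$.

The eigenvalues of $M$ are the roots of
$$\det\begin{pmatrix}5\lambda-6&2f&-3f\\-3\lambda&5\lambda-5&3\\3\lambda&-2\lambda&6\lambda-5\end{pmatrix}=(\lambda-1)(150\lambda^2-212\lambda+150)-g(63\lambda^2-57\lambda).$$
At $g=0$, the roots are $1$ and a conjugate pair $\lambda_\pm$ with nonzero real and imaginary parts. By the implicit function theorem, the real root becomes
$$\rho=1+\tfrac3{44}g+O(g^2).$$
Its eigenvector, normalized by $T_1=1$, tends to $(1,2,1)$. The product of the three roots is $1$ for every $g$. Hence, for small $g>0$,
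$$\rho^2\ge1+g/8,\qquad |\lambda_\pm|=\rho^{-1/2}<1.\tag{A.1}$$

**The full return map.** Let $y$ be the value of $a_4$ at the start of phase 1, and let $u=b_3/6$ be the time since that start. Then $(T_1,T_2,T_3,y,u)$ are linear coordinates for $d$. Indeed, at the start of the phase,
$$a_2=5T_1,\qquad b_2=5T_2-3T_1,\qquad a_3=6T_3+3T_1-2T_2 .$$
In these coordinates $\Phi$ applies $M^2$ to the durations, replaces $u$ by $T_7/2$, and adds to $y$ the quantity
$$-3T_1+2T_2-3T_3+3T_4-2fT_5+3fT_6-w(T_1+\dots+T_6).$$
This map is block triangular, with eigenvalues $\rho^2,\lambda_+^2,\lambda_-^2,1,0$.

Let $d^g$ be the eigenvector for $\rho^2$ with $T_1=1$. It has $u=1/2$ and
$$y=\frac{(\rho-1)(3T_1-2T_2+3T_3)+g\rho(2T_2-3T_3)-\frac g{16}(1+\rho)(T_1+T_2+T_3)}{\rho^2-1}.$$
As $g\to0$, we have $g/(\rho-1)\to44/3$, and so
$$y\to\tfrac12\big[2+\tfrac{44}3\big(1-\tfrac12\big)\big]=\tfrac{14}3 .$$
Therefore $d^g\to d^\circ$.

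The eigenvector for $1$ is the $a_4$ coordinate vector, which is independent of $d^\circ$. The other three eigenvalues are simple at $g=0$, so their eigenvectors can be chosen continuously. The five eigenvectors thus converge to a basis of $\mathbb C^5$. In particular, the change of basis and its inverse are bounded uniformly for small $g$.

Let $\sigma(d)$ be the coefficient of $d^g$, and let $\|d\|_\perp$ be the largest modulus of the other four coefficients. Property (iii) follows from (A.1). For small $\vartheta$ and $g_1$, the vector $d/\sigma(d)$ is close to $d^\circ$ whenever $d\in\mathcal K$. Since the flow is invariant under scaling deficits and time together, this gives (ii). Finally, the scores $m_*^p$ have deficit vector $d^\circ/10$. Decreasing $g_1$ further and taking $\varepsilon_0$ small gives (i). ∎

### A.3. Proof of Lemma 5.3

Write $v_l=V_l(s)$. By (4.1) and induction, $|v_l|\le5$. Put $\varpi=\delta g\sigma$.

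Since $\beta_l\le1/n_{l+1}\le\delta^2g^3$, condition (5.5) implies $t_{l+1}\le160\sigma/g$ for $k\le l<k'$. For these steps, (5.2) and (5.4) give three facts.

- **Short steps.** We have $h_l=\beta_lt_{l+1}=O(\varpi)$.
- **Sharp policies.** An action with deficit at least $\varpi$ has probability at most $\exp(-1/(160\delta g))=O(\delta g)$.
- **Fast critic.** We have $\alpha_l\ge h_l/(160\delta^2\sigma)$.

Let $\Theta(t)$ be the ideal path, held constant after the end of the lap, and let $z(t)$ be its payoff. Put $e_l=\|\Theta_l-\Theta(t_l)\|$, so that $e_k=0$. Actual and ideal deficits differ by at most $2e_l$.

We claim that if $e_l=O(\varpi)$ at the first step of a segment, then $e_l=O(\varpi)$ throughout that segment and at the first step after it. The hidden constant may increase, but it does not depend on $\delta$. It suffices to prove the bound at a given step under the assumption that $e_l\le\sigma/4$ at all earlier steps of the segment. For small $\delta$ the bound itself is below $\sigma/4$, so induction on the steps removes this assumption.

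**The policies.** Under the assumption, idle deficits are at least $\sigma$, and idle actions have total probability $O(\delta g)$. The player whose leader does not change is therefore within $O(\delta g)$ of its ideal pure action.

Consider the other player, and let $t^*$ be the ideal switching time. In the ideal flow, the $\Theta$ coordinate of its new leader minus that of its old leader equals $\chi(t-t^*)$, with $\chi\in\{5,6\}$. Both relevant pairs end the game, so their backups do not involve $v_l$. The actual difference thus increases by $h_l(\chi+O(\delta g))$ at step $l$, and it equals
$$\chi(t_l-t^*)+O(\varpi).$$

Discard the steps whose clock intervals come within a sufficiently large multiple of $\varpi$ of $t^*$, and also the last step of the segment. The discarded steps have total length $O(\varpi)$. At every remaining step, each action other than the ideal leaders has deficit at least $\varpi$. Both policies are then within $O(\delta g)$ of the ideal pure actions.

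**The critic.** The remaining steps form at most two runs of consecutive steps. On each run, $z(t)$ equals a constant $z$, and the critic's target is $z+O(\delta)$. If the run begins at clock $t'$, then
$$|v_l-z|\le8\exp\Big(-\frac{t_l-t'}{160\delta^2\sigma}\Big)+O(\delta).$$
This is $O(\delta)$ once $t_l-t'\ge\delta\sigma$. Including the discarded steps, we obtain
$$\sum_lh_l|v_l-z(t_l)|=O(\delta\sigma).$$

**The accumulated error.** By (4.1), at each remaining step the backups differ from the ideal velocities by $O(\delta g)+g|v_l-z(t_l)|$. At a discarded step they differ by $O(1)$. The total increase in $e_l$ is therefore at most
$$O(\delta g\sigma)+g\cdot O(\delta\sigma)+O(\varpi)=O(\varpi).$$
This proves the claim.

Applying the claim to the six segments in turn gives $e_l=O(\varpi)$ for all steps from $k$ to $k'$. Row 4 is always idle, so its deficit is at least $\sigma\ge gt_l/160$. Its probability is at most $\exp(-gn_l/160)$ by (5.2). The assertions at step $k'$ follow from $e_{k'}=O(\varpi)$, the short steps, and Lemma 5.2(ii). ∎

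## B. Proofs for Uniform Initial Policies

### B.1. Copying Actions

Fix $n_0\ge C_0/\gamma^3$. Form the game $\mathcal G[n_0]$ by replacing action $i$ of player $p$ in $\mathcal G$ with
$$N^p(i)=\big\lceil\exp\big(n_0(1+m_*^p(i))\big)\big\rceil$$
identical copies. Put $\tilde m^p=n_0^{-1}\log N^p-1$. Then $\|\tilde m^p-m_*^p\|\le1/n_0\le\varepsilon_0$ and $\|\tilde m^p\|\le1$.

Run Algorithm 1 with $\theta_0^p=0$, $V_0=0$ and $\xi=0$. Copies of an action always have equal logits. The total probabilities of the original actions are the softmax of $\tilde\theta_k^p=\theta_k^p+n_0\tilde m^p$, and
$$\tilde\theta_{k+1}^p=(1-\eta_k\tau_k)\tilde\theta_k^p+\eta_k(q_k^p+\tau_kn_0\tilde m^p).$$
This is a run on $\mathcal G$ with initial scores $\tilde m^p$ and errors at most $\tau_kn_0$. Theorem 4.2 applies to it whenever
$$\tau_kn_0\le\gamma/C_0\quad\text{and}\quad\alpha_k\ge(C_0/\gamma)\beta_k\qquad\text{for all }k.\tag{B.1}$$

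### B.2. Proof of Theorem 4.3

Put $N=4C_0/\gamma^4$. We give one game for $\alpha\ge\eta/N$ and another for $\alpha<\eta/N$. Both depend only on $\gamma$, so their disjoint union proves the theorem.

**The case $\alpha\ge\eta/N$.** Use $\mathcal G[n_0]$ with $n_0=C_0N/\gamma^3$, and set $\tau_*=\gamma/(C_0n_0)$. By (3.1), $n_k\ge n_0$. Hence $(C_0/\gamma)\beta_k\le\gamma^2\eta/N\le\alpha$, and (B.1) holds.

**The case $\alpha<\eta/N$.** Here the critic's own initial error moves the actors to the scores required by Theorem 4.2. Let $\kappa=\gamma^2/C_2$ for a large absolute constant $C_2$, and define
$$p(i,j)=\tfrac14\big(1-m_*^1(i)+m_*^2(j)\big)\in(0,\tfrac12).$$
Add to $\mathcal G$ a state $s'$ that pays $1$ and then ends the game. At $s$, let the pair $(i,j)$ pay $\kappa r(i,j)-\gamma p(i,j)$ and lead to $s'$ with probability $p(i,j)$. Keep the probabilities of returning to $s$ unchanged.

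The value at $s$ of any pair of policies is $\kappa$ times its value in $\mathcal G$. However, $V_k(s')=1-(1-\alpha)^k$. With $v_k=V_k(s)$, the backup at $s$ is therefore
$$\kappa Q_{v_k/\kappa}(i,j)-\gamma p(i,j)(1-\alpha)^k.\tag{B.2}$$

Let $\ell=4\log(1/\kappa)$ and $k_0=\lceil\ell/\alpha\rceil$. From (B.2) and $g\le1/4$,
$$|v_{k+1}|\le(1-3\alpha/4)|v_k|+\alpha\big(3\kappa+\gamma(1-\alpha)^k\big).$$
Summing and iterating this inequality give, respectively,
$$\alpha\sum_{k<k_0}|v_k|=O(\kappa\ell+\gamma),\qquad |v_{k_0}|\le4\kappa+\alpha k_0(1-3\alpha/4)^{k_0-1}\le5\kappa,$$
for large $C_2$.

Up to a constant common to all actions, the last term of (B.2) contributes $\gamma(1-\alpha)^km_*^p/4$ to $q_k^p$. Summing the actor updates, and ignoring such constants, gives
$$\theta_{k_0}^p=n'\Big[m_*^p+O\Big(g_0+\frac{\kappa\ell}\gamma+\frac{\ell\eta\tau}\alpha\Big)\Big],\qquad n'=\frac{\gamma\eta}{4\alpha}.$$
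The first error comes from $gv_k$. The second comes from $\kappa r$ and from truncating the geometric sum. The third comes from the factors $1-\eta\tau$.

We have $\kappa\ell/\gamma=\gamma\ell/C_2$ and $\ell\eta\tau/\alpha\le\gamma\ell/C_1$, while $\gamma\ell=O(\log C_2)$. Choose $g_0$ small relative to $\varepsilon_0$, as §5.2 allows. Then choose $C_2$ large relative to $C_0$, and finally $C_1\ge C_2$. This ensures $\|\theta_{k_0}^p/n'-m_*^p\|\le\varepsilon_0$.

From step $k_0$ on, divide the values at $s$ by $\kappa$. The result is a run on $\mathcal G$ with actor step $\kappa\eta$, entropy weight $\tau/\kappa$ and initial weight $n'$. We check the remaining hypotheses of Theorem 4.2.

- The initial weight satisfies $n'\ge\gamma N/4=C_0/\gamma^3$.
- We have $(\tau/\kappa)n'\le C_2/(4C_1)\le1$. Hence the entropy weight is at most $\gamma^3/C_0$, and all later weights are at least $n'$.
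- The forgetting rate is at most $\kappa\eta/n'=4\gamma\alpha/C_2\le\gamma\alpha/C_0$.
- The last term of (B.2) perturbs each rescaled backup by at most $\kappa^3$. The critic therefore stays within $\kappa^3/(1-g)$ of an exact critic that starts from the same value and is driven by the same policies. The run thus fits Algorithm 1 with $\xi=2\kappa^3\le\gamma/C_0$.

Theorem 4.2 now gives the conclusion with $\Delta=\kappa\gamma/C_0$. ∎

### B.3. Proof of Corollary 4.4

(a) Since $\eta_k$ is nonincreasing and at most $1$,
$$\beta_k=\frac{\eta_k}{n_0+\sum_{l\le k}\eta_l}\le\min\Big\{\frac1{n_0},\frac1{k+1}\Big\}.$$
The second bound gives (B.1) for all large $k$. Taking $n_0$ large enough gives it for the finitely many remaining steps. The game $\mathcal G[n_0]$ proves the claim.

(b) Give player 2 a single action. At the initial state, player 1 has two actions. The first pays $0$ and leads to an absorbing state that pays $4(1-\gamma)$ per step. The second pays $1$ and ends the game. Their values are $4\gamma\ge3$ and $1$.

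For $1\le k\le\exp\big(\frac{\gamma}{4C_0(1-\gamma)}-1\big)$, the critic at the absorbing state is at most
$$4(1-\gamma)\sum_{l<k}\alpha_l\le4(1-\gamma)\frac{C_0}{\gamma}(1+\log k)\le1.$$
Throughout this period, the first action never has the larger backup, so its probability stays at most $1/2$. Every mixture of these iterates loses at least $(4\gamma-1)/2\ge1$. ∎
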